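\documentclass[11pt,a4paper]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mdframed}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eg}{\varepsilon_g}
\newcommand{\eH}{\varepsilon_H}
\newcommand{\Dmax}{\Delta_{\max}}
\newcommand{\flow}{f_{\mathrm{low}}}

\begin{document}

\title{\textbf{A Short Proof of the Deterministic Complexity Bounds for Sub-sampled Trust-Region Methods}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the two complexity theorems of Gon\c{c}alves and Grapiglia for sub-sampled trust-region methods. These theorems guarantee approximate first-order stationarity within $\mathcal{O}(\eg^{-2})$ iterations, and approximate second-order stationarity within $\mathcal{O}(\max\{\eg^{-2}\eH^{-1},\eH^{-3}\})$ iterations. Both follow from one nonnegative potential that drops by at least one at every iteration. The proof needs neither a lower bound on the trust-region radius nor separate counts of successful and unsuccessful iterations. It recovers the explicit constants of the original theorems, removes their assumption on the initial radius, and shows that a small initial radius costs only an additive logarithm.
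\end{abstract}

\section{Introduction}\label{sec:1}

\noindent\textbf{Motivation and Contributions.} This note concerns the problem
\begin{equation}\label{eq:prob}
\min_{x\in\R^n} f(x):=\frac1d\sum_{i=1}^d f_i(x),
\end{equation}
whose components $f_i$ are smooth and need not be convex. To save derivative evaluations, sub-sampled methods differentiate the partial average
\[
f_{\G}:=\frac{1}{|\G|}\sum_{i\in\G}f_i,\qquad \emptyset\ne\G\subset\{1,\dots,d\},
\]
in place of $f$. Gon\c{c}alves and Grapiglia \cite{GG} proposed two trust-region methods in which the radius $\Delta_k$ controls the fraction of components that may be left out. Their main results, Theorems~3.7 and~4.7 of \cite{GG}, bound the number of iterations needed to reach approximate first- and second-order stationary points. The bounds hold for every choice of samples of the prescribed sizes.

The proof in \cite{GG}, which is the only one we know for these methods, consists of twelve lemmas. For each method it bounds the inner sampling loop by a perturbation argument, and then follows the usual four stages of a trust-region analysis \cite{GST,CGT}. It shows that a small radius leads to acceptance, bounds the radius from below by induction, counts the successful iterations, and counts the unsuccessful ones. Work on inexact Hessians \cite{XRM} and on general radius updates \cite{RB} also rests on a lower bound for the radius. The concise analysis in \cite{CLR} keeps all four stages, and concerns a different radius rule.

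We keep the first stage and replace the other three by a single inequality. For suitable $\delta,c>0$, and a lower bound $\flow$ on $f$, the quantity
\[
\Phi_k=c\,\bigl(f(x_k)-\flow\bigr)+\bigl|\lfloor\log_2(\Delta_k/\delta)\rfloor\bigr|
\]
satisfies $\Phi_{k+1}\le\Phi_k-1$, because each iteration either moves the radius one dyadic level towards $\delta$ or reduces $f$ by a fixed amount. Since $\Phi_k\ge0$ by its very form, there are at most $\Phi_0$ iterations. The perturbation argument is not needed either: a sample that omits a fraction smaller than $1/d$ of the components omits none, so the inner loop must end. This proves both theorems of \cite{GG} with their explicit constants. It also removes the hypothesis on $\Delta_0$ from the first theorem, and reduces the dependence on a small $\Delta_0$ in the second from a factor $\Delta_0^{-2}$ to an additive term $\log_2(1/\Delta_0)$.

Several ingredients come from earlier work. A potential with a two-sided logarithmic penalty on the step size was used by Akimoto, Auger and Glasmachers \cite{AAG} for an evolution strategy, and $\Phi_k$ is a deterministic adaptation of that idea. In stochastic optimization, potentials that combine $f$ with a power of the radius appear in \cite{BCMS}, and iterations are classified by comparing the step size with a threshold in \cite{CS}. The sampling estimates are those of \cite{GG}, derived here from one identity, and the estimates of the model error are the standard ones, also used there. Our contribution is the shorter route from these estimates to the theorems.

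\medskip
\noindent\textbf{Contents.} Section~\ref{sec:2} contains the assumptions, the sampling estimates and the potential argument. Sections~\ref{sec:3} and~\ref{sec:4} apply them to the first- and second-order methods. Section~\ref{sec:5} concludes.

\medskip
\noindent\textbf{Notation.} We write $\langle\cdot,\cdot\rangle$ for the Euclidean inner product, $\|\cdot\|$ for the associated vector and operator norms, and $\lambda_{\min}$ for the least eigenvalue. A \emph{sample} is a nonempty subset of $\N:=\{1,\dots,d\}$. For $a>0$ we read $a/0$ as $+\infty$.

\section{Assumptions and Auxiliary Results}\label{sec:2}

Assumptions are labelled as in \cite{GG}. The following three are in force throughout.
\begin{itemize}
\item[\textbf{(A1)}] Each $f_i$ is of class $C^2$ and has an $L_g$-Lipschitz gradient, where $L_g>0$.
\item[\textbf{(A2)}] Each $f_i$ has a stationary point $x_i^*$, and $f\ge\flow$ on $\R^n$ for some $\flow\in\R$.
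\item[\textbf{(A3)}] The set $\cL_f(x_0):=\{x: f(x)\le f(x_0)\}$ is bounded.
\end{itemize}
Thus $D_0:=\sup\{\|x-x_i^*\|: x\in\cL_f(x_0),\ i\in\N\}$ is finite. For every sample $\G$ and every $x\in\cL_f(x_0)$,
\begin{equation}\label{eq:bounds}
\|\nabla f_{\G}(x)\|\le L_gD_0\quad\text{and}\quad\|\nabla^2f_{\G}(x)\|\le L_g,
\end{equation}
since these inequalities hold for each $f_i$ and are preserved by averaging.

\begin{lemma}\label{lem:sample}
Let $x\in\cL_f(x_0)$, and let $\G$ be a sample with $|\G|\ge(1-h)d$. Then
\[
\|\nabla f(x)-\nabla f_{\G}(x)\|\le 2hL_gD_0\quad\text{and}\quad
\|\nabla^2 f(x)-\nabla^2 f_{\G}(x)\|\le 2hL_g.
\]
\end{lemma}
\begin{proof}
The case $\G=\N$ is trivial. Otherwise $f-f_{\G}=(1-|\G|/d)\,(f_{\N\setminus\G}-f_{\G})$. Differentiate once or twice and use \eqref{eq:bounds}.
\end{proof}

The two methods share their outer iteration, which has parameters $\alpha\in(0,1)$ and $0<\Delta_0\le\Dmax$. Iteration $k$ selects a vector $g_k$, a symmetric matrix $B_k$ and a step $s_k$ with $\|s_k\|\le\Delta_k$. The predicted reduction and the model error are
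\[
P_k:=-\langle g_k,s_k\rangle-\tfrac12\langle B_ks_k,s_k\rangle
\quad\text{and}\quad
E_k:=f(x_k+s_k)-f(x_k)+P_k,
\]
and both methods enforce $P_k>0$. The step is \emph{accepted} if $f(x_k)-f(x_k+s_k)\ge\alpha P_k$, that is, if $E_k\le(1-\alpha)P_k$. The update is
\begin{equation}\label{eq:update}
(x_{k+1},\Delta_{k+1}):=
\begin{cases}
(x_k+s_k,\ \min\{2\Delta_k,\Dmax\})&\text{if $s_k$ is accepted},\\
(x_k,\ \Delta_k/2)&\text{otherwise}.
\end{cases}
\end{equation}
In particular $f(x_k)$ never increases, so $x_k\in\cL_f(x_0)$. Also $r_k:=\Delta_k/\Dmax\le1$.

The following lemma does all the counting for both methods.

\begin{lemma}\label{lem:potential}
Let $0<\delta\le\Dmax$ and $\eta>0$. If each of the iterations $k=0,\dots,K-1$ satisfies
\begin{equation}\label{eq:key}
\Delta_k\le2\delta\ \Longrightarrow\ E_k\le(1-\alpha)P_k
\qquad\text{and}\qquad
\Delta_k\ge\delta\ \Longrightarrow\ P_k\ge\eta,
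\end{equation}
then
\[
K\le\frac{2(f(x_0)-\flow)}{\alpha\eta}+\left|\log_2\frac{\Delta_0}{\delta}\right|+1.
\]
\end{lemma}
\begin{proof}
Put
\[
\ell_k:=\left\lfloor\log_2\frac{\Delta_k}{\delta}\right\rfloor
\quad\text{and}\quad
\Phi_k:=\frac{2(f(x_k)-\flow)}{\alpha\eta}+|\ell_k|\ \ge0.
\]
By \eqref{eq:update}, a rejection gives $\ell_{k+1}=\ell_k-1$, and an acceptance gives $\ell_{k+1}=\min\{\ell_k+1,\bar\ell\}$, where $\bar\ell:=\lfloor\log_2(\Dmax/\delta)\rfloor\ge0$. The first term of $\Phi_k$ never increases. For $k<K$ there are three cases.
\begin{itemize}
\item \emph{The step is rejected.} Then $\Delta_k>2\delta$ by \eqref{eq:key}, so $\ell_k\ge1$ and $|\ell_{k+1}|=|\ell_k|-1$.
\item \emph{The step is accepted and $\ell_k<0$.} Then $\ell_{k+1}=\ell_k+1$, so again $|\ell_{k+1}|=|\ell_k|-1$.
\item \emph{The step is accepted and $\ell_k\ge0$.} Then $\Delta_k\ge\delta$, so $f(x_k)-f(x_{k+1})\ge\alpha P_k\ge\alpha\eta$. The first term of $\Phi_k$ drops by at least $2$, while $|\ell_{k+1}|\le|\ell_k|+1$.
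\end{itemize}
In each case $\Phi_{k+1}\le\Phi_k-1$. Hence $K\le\Phi_0$, and $|\ell_0|\le|\log_2(\Delta_0/\delta)|+1$ gives the claim.
\end{proof}

\section{Complexity of Computing Approximate First-Order Critical Points}\label{sec:3}

In the notation above, the first method of \cite{GG} reads as follows.

\begin{mdframed}
\noindent\textbf{Algorithm 1:} First-order method of \cite{GG}
\\[0.2cm]
\textbf{Step 0.} The inputs are $x_0\in\R^n$, $\eg>0$, $\gamma>1$, $\alpha\in(0,1)$ and $0<\Delta_0\le\Dmax$. Start with $k=0$.
\\[0.2cm]
\textbf{Step 1.} For $j=0,1,2,\dots$, pick a sample $\G_k$ with $|\G_k|\ge(1-\gamma^{-j}r_k)d$ and put $g_k:=\nabla f_{\G_k}(x_k)$, until
\begin{equation}\label{eq:gtest}
\|g_k\|>4\eg/5.
\end{equation}
\textbf{Step 2.} Pick a symmetric matrix $B_k$ and a step $s_k$ with $\|s_k\|\le\Delta_k$ and
\begin{equation}\label{eq:cauchy}
P_k\ge\frac12\|g_k\|\min\left\{\Delta_k,\frac{\|g_k\|}{\|B_k\|}\right\}.
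\end{equation}
\textbf{Step 3.} Apply \eqref{eq:update}, increase $k$ by one, and repeat from Step~1.
\end{mdframed}

\begin{remark}\label{rem:cauchy}
Step~2 can always be carried out. If $\tau$ is the minimum in \eqref{eq:cauchy}, then $s_k=-\tau g_k/\|g_k\|$ gives $P_k\ge\tau\|g_k\|-\frac12\tau^2\|B_k\|\ge\frac12\tau\|g_k\|$.
\end{remark}

We bound $T(\eg):=\inf\{k\ge0:\|\nabla f(x_k)\|\le\eg\}$ under one further assumption.
\begin{itemize}
\item[\textbf{(A4)}] $\|B_k\|\le L_g$ at every iteration.
\end{itemize}
Define
\[
M_g:=\left(1+\frac{2D_0}{\Dmax}\right)L_g
\quad\text{and}\quad
\delta_g:=\frac{(1-\alpha)\eg}{5M_g}.
\]
The next lemma is stated for a single iteration, so that it serves both methods.

\begin{lemma}\label{lem:grad}
Let $0<\delta\le\delta_g$. Suppose that iteration $k$ uses $g_k=\nabla f_{\G_k}(x_k)$ with $|\G_k|\ge(1-r_k)d$, and satisfies $\|B_k\|\le L_g$, \eqref{eq:gtest} and \eqref{eq:cauchy}. Then it satisfies \eqref{eq:key} for every $\eta\le\frac25\eg\delta$.
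\end{lemma}
\begin{proof}
Since $\|g_k\|/\|B_k\|\ge4\eg/(5L_g)\ge2\delta$, we have $P_k\ge\frac25\eg\min\{\Delta_k,2\delta\}$. This gives the second implication in \eqref{eq:key}. If $\Delta_k\le2\delta$, then Taylor's theorem and Lemma~\ref{lem:sample} give
\begin{align*}
E_k&\le\langle\nabla f(x_k)-g_k,s_k\rangle+\tfrac12L_g\|s_k\|^2-\tfrac12\langle B_ks_k,s_k\rangle\\
&\le2r_kL_gD_0\Delta_k+L_g\Delta_k^2
=M_g\Delta_k^2
\le(1-\alpha)\tfrac25\eg\Delta_k
\le(1-\alpha)P_k.\qedhere
\end{align*}
\end{proof}

\begin{theorem}\label{thm:first}
Under \textbf{(A1)--(A4)}, for every $0<\delta\le\min\{\delta_g,\Dmax\}$, Algorithm~1 satisfies
\[
T(\eg)\le\frac{5(f(x_0)-\flow)}{\alpha\,\eg\,\delta}+\left|\log_2\frac{\Delta_0}{\delta}\right|+1.
\]
\end{theorem}
\begin{proof}
Suppose that $\|\nabla f(x_k)\|>\eg$. If Step~1 reaches an index $j$ with $\gamma^j>d$, then $|\G_k|>d-1$, so $g_k=\nabla f(x_k)$ and \eqref{eq:gtest} holds. Thus every iteration $k<T(\eg)$ is completed. By Lemma~\ref{lem:grad}, each of them satisfies \eqref{eq:key} with $\eta=\frac25\eg\delta$. Apply Lemma~\ref{lem:potential} to every finite $K\le T(\eg)$.
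\end{proof}

Theorem~3.7 of \cite{GG} makes the additional assumption \textbf{(A5)}, which says that $\Delta_0\ge\delta_g$. In that case we may take $\delta=\delta_g$, and we obtain exactly the bound stated there:
\[
T(\eg)\le\frac{25M_g(f(x_0)-\flow)}{\alpha(1-\alpha)}\,\eg^{-2}
+\log_2\left(\frac{5M_g\Delta_0}{(1-\alpha)\eg}\right)+1.
\]
Without \textbf{(A5)}, the choice $\delta=\min\{\delta_g,\Dmax\}$ still gives $T(\eg)=\mathcal{O}(\eg^{-2})$ for $\eg\in(0,1)$.

\section{Complexity of Computing Approximate Second-Order Critical Points}\label{sec:4}

The second method of \cite{GG} looks for negative curvature when the sampled gradient is small. We state it with a parameter $\theta\in[\frac12,1]$. The method in \cite{GG} is the case $\theta=1$.

\begin{mdframed}
\noindent\textbf{Algorithm 2:} Second-order method of \cite{GG}
\\[0.2cm]
\textbf{Step 0.} The inputs are those of Algorithm~1, together with $\eH>0$ and $\theta\in[\frac12,1]$. Start with $k=0$.
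\\[0.2cm]
\textbf{Step 1.} For $j=0,1,2,\dots$, perform Steps 1.1 and 1.2.
\\[0.2cm]
\textbf{Step 1.1.} Pick a sample $\G_k$ with $|\G_k|\ge(1-\gamma^{-j}r_k^2)d$ and put $g_k:=\nabla f_{\G_k}(x_k)$. If \eqref{eq:gtest} holds, put $B_k:=\nabla^2f_{\cH_k}(x_k)$ for an arbitrary sample $\cH_k$ and leave the loop.
\\[0.2cm]
\textbf{Step 1.2.} Pick a sample $\cH_k$ with $|\cH_k|\ge(1-\gamma^{-j}r_k)d$ and put $B_k:=\nabla^2f_{\cH_k}(x_k)$. Leave the loop if
\begin{equation}\label{eq:Htest}
-\lambda_{\min}(B_k)>4\eH/5.
\end{equation}
\textbf{Step 2.} Pick a step $s_k$ with $\|s_k\|\le\Delta_k$ that satisfies both \eqref{eq:cauchy} and
\begin{equation}\label{eq:eigen}
P_k\ge-\theta\,\lambda_{\min}(B_k)\,\Delta_k^2.
\end{equation}
\textbf{Step 3.} Apply \eqref{eq:update}, increase $k$ by one, and repeat from Step~1.
\end{mdframed}

\begin{remark}\label{rem:theta}
We introduce $\theta$ because \eqref{eq:eigen} cannot always be met with $\theta=1$. Indeed, if $g_k=0$ and $\lambda_{\min}(B_k)<0$, the largest possible value of $P_k$ is $-\frac12\lambda_{\min}(B_k)\Delta_k^2$. For $\theta>\frac12$ we therefore take it as given that Step~2 returns a step, as is implicit in \cite{GG}. For $\theta=\frac12$ a step always exists. An eigenvector $s$ for $\lambda_{\min}(B_k)$ with $\|s\|=\Delta_k$ and $\langle g_k,s\rangle\le0$ satisfies \eqref{eq:eigen}. If $g_k\ne0$, take whichever of $s$ and the step in Remark~\ref{rem:cauchy} has the larger predicted reduction.
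\end{remark}

The quantity to be bounded is now
\[
T(\eg,\eH):=\inf\{k\ge0:\|\nabla f(x_k)\|\le\eg\ \text{and}\ \lambda_{\min}(\nabla^2f(x_k))>-\eH\}.
\]
The next assumption is imposed in \cite{GG} on every partial average. We need it only for $f$.
\begin{itemize}
\item[\textbf{(A6)}] $\nabla^2f$ is $L_H$-Lipschitz on $\R^n$.
\end{itemize}
Define
\[
M_H:=\frac{L_H}{6}+2\left(\frac{D_0}{\Dmax}+1\right)\frac{L_g}{\Dmax}
\quad\text{and}\quad
\delta_H:=\frac{2\theta(1-\alpha)\eH}{5M_H}.
\]

\begin{lemma}\label{lem:curv}
Assume \textbf{(A6)}, and let $0<\delta\le\delta_H$. If iteration $k$ of Algorithm~2 leaves the loop at Step~1.2, then it satisfies \eqref{eq:key} for every $\eta\le\frac25\eH\delta^2$.
\end{lemma}
\begin{proof}
By \eqref{eq:Htest} and \eqref{eq:eigen}, $P_k\ge\frac45\theta\eH\Delta_k^2$. As $\theta\ge\frac12$, this gives the second implication in \eqref{eq:key}. If $\Delta_k\le2\delta$, then Taylor's theorem and Lemma~\ref{lem:sample} give
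\begin{align*}
E_k&\le\langle\nabla f(x_k)-g_k,s_k\rangle+\tfrac12\langle(\nabla^2f(x_k)-B_k)s_k,s_k\rangle+\tfrac16L_H\|s_k\|^3\\
&\le2r_k^2L_gD_0\Delta_k+r_kL_g\Delta_k^2+\tfrac16L_H\Delta_k^3\\
&\le M_H\Delta_k^3
\le(1-\alpha)\tfrac45\theta\eH\Delta_k^2
\le(1-\alpha)P_k.\qedhere
\end{align*}
\end{proof}

\begin{theorem}\label{thm:second}
Under \textbf{(A1)--(A3)} and \textbf{(A6)}, for every $0<\delta\le\min\{\delta_g,\delta_H,\Dmax\}$, Algorithm~2 satisfies
\[
T(\eg,\eH)\le\frac{5(f(x_0)-\flow)}{\alpha}\max\left\{\frac1{\eg\delta},\frac1{\eH\delta^2}\right\}
+\left|\log_2\frac{\Delta_0}{\delta}\right|+1.
\]
\end{theorem}
\begin{proof}
Suppose that $\|\nabla f(x_k)\|>\eg$ or $\lambda_{\min}(\nabla^2f(x_k))\le-\eH$. Once $\gamma^j>d$, the size conditions in Step~1 allow only the sample $\N$, so \eqref{eq:gtest} or \eqref{eq:Htest} holds. Thus every iteration $k<T(\eg,\eH)$ is completed. If it leaves the loop at Step~1.1, then Lemma~\ref{lem:grad} applies, because $r_k^2\le r_k$ and $\|B_k\|\le L_g$ by \eqref{eq:bounds}. Otherwise Lemma~\ref{lem:curv} applies. In both cases \eqref{eq:key} holds with $\eta=\frac25\min\{\eg\delta,\eH\delta^2\}$. Apply Lemma~\ref{lem:potential} to every finite $K\le T(\eg,\eH)$.
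\end{proof}

Take $\theta=1$ and $\delta=\Delta_{\min}:=\min\{\Delta_0,\delta_g,\delta_H\}$. Since $\Delta_{\min}\le\Delta_0\le\Dmax$, we get
\[
T(\eg,\eH)\le\frac{5(f(x_0)-\flow)}{\alpha}\max\left\{\eg^{-1}\Delta_{\min}^{-1},\ \eH^{-1}\Delta_{\min}^{-2}\right\}
+\log_2\frac{\Dmax}{\Delta_{\min}}+1,
\]
which is Theorem~4.7 of \cite{GG}.\footnote{In the statement of Lemma~4.3 of \cite{GG}, through which $\Delta_{\min}$ is defined, one occurrence of $D_0$ is misprinted as $\Delta_0$. The proof of that lemma and the formula displayed after Theorem~4.7 both have $D_0$, as here.}
The choice $\delta=\min\{\delta_g,\delta_H,\Dmax\}$ is also allowed, and then $\Delta_0$ appears only in the logarithm.

Finally, let $\eg,\eH\in(0,1)$ and $\varepsilon:=\min\{\eg,\eH\}$. For any $\theta\in[\frac12,1]$, both choices give $\delta^{-1}=\mathcal{O}(\varepsilon^{-1})$. Since $\eg\varepsilon\ge\eH\varepsilon^2$, we conclude that
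\[
T(\eg,\eH)=\mathcal{O}\bigl(\eH^{-1}\varepsilon^{-2}\bigr)=\mathcal{O}\bigl(\max\{\eg^{-2}\eH^{-1},\eH^{-3}\}\bigr).
\]

\begin{remark}
The threshold $\gamma^j>d$ served only to show that Step~1 ends, and it does not enter the iteration bounds. Lemmas~3.2 and~4.2 of \cite{GG} bound the length of the inner loop independently of $d$. The theorems do not need these bounds, but they can be read off from Lemma~\ref{lem:sample}, because $\|\cdot\|$ and $\lambda_{\min}$ are $1$-Lipschitz. If $\|\nabla f(x_k)\|>\eg$, then \eqref{eq:gtest} holds once $\gamma^j>10L_gD_0/\eg$. If $\lambda_{\min}(\nabla^2f(x_k))\le-\eH$, then \eqref{eq:Htest} holds once $\gamma^j>10L_g/\eH$.
\end{remark}

\section{Conclusion}\label{sec:5}

Both complexity theorems of \cite{GG} follow from an identity for partial averages, two Taylor estimates and the potential of Lemma~\ref{lem:potential}. That lemma takes the place of the two inductions on the radius and the four counting lemmas of the original proof (Lemmas~3.4--3.6 and~4.4--4.6 of \cite{GG}). Nothing is lost in the constants, and the initial radius, now unrestricted, affects the bounds only through a logarithm.

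\begin{thebibliography}{9}

\bibitem{AAG}
Y.~Akimoto, A.~Auger and T.~Glasmachers.
Drift theory in continuous search spaces: expected hitting time of the (1+1)-ES with 1/5 success rule.
In \emph{Proceedings of GECCO}, 2018. Corrected version: arXiv:1802.03209.

\bibitem{BCMS}
J.~Blanchet, C.~Cartis, M.~Menickelly and K.~Scheinberg.
Convergence rate analysis of a stochastic trust-region method via supermartingales.
\emph{INFORMS J. Optim.}, 1(2):92--119, 2019.

\bibitem{CGT}
C.~Cartis, N.~I.~M. Gould and Ph.~L. Toint.
Complexity bounds for second-order optimality in unconstrained optimization.
\emph{J. Complexity}, 28(1):93--108, 2012.

\bibitem{CS}
C.~Cartis and K.~Scheinberg.
Global convergence rate analysis of unconstrained optimization methods based on probabilistic models.
\emph{Math. Program.}, 169(2):337--375, 2018.

\bibitem{CLR}
F.~E. Curtis, Z.~Lubberts and D.~P. Robinson.
Concise complexity analyses for trust-region methods.
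arXiv:1802.07843, 2018.

\bibitem{GG}
M.~L.~N. Gon\c{c}alves and G.~N. Grapiglia.
Sub-sampled trust-region methods with deterministic worst-case complexity guarantees.
arXiv:2507.17556, 2025.

\bibitem{GST}
S.~Gratton, A.~Sartenaer and Ph.~L. Toint.
Recursive trust-region methods for multiscale nonlinear optimization.
\emph{SIAM J. Optim.}, 19(1):414--444, 2008.

\bibitem{RB}
J.~Rieussec and F.~Bastin.
Structural conditions on trust-region radius updates. Part II: second-order convergence and asymptotic radius behaviour.
arXiv:2610.26137, 2026.

\bibitem{XRM}
P.~Xu, F.~Roosta and M.~W. Mahoney.
Newton-type methods for non-convex optimization under inexact Hessian information.
\emph{Math. Program.}, 184:35--70, 2020.

\end{thebibliography}

\end{document}
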